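# A Short Proof of the Complexity of Relational Bayesian Networks with Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of Mauá and Cozman's classification of marginal inference in Relational Bayesian Networks whose only combination function is maximization. With bounded arity, inference is $\#\Sigma_k^{\mathrm P}$-equivalent at nesting level $k$, and $\mathrm{FPSPACE}_{\mathrm P}$-complete when nesting is unrestricted. With unbounded arity it is #EXP-equivalent. The proof matches one level of maximization with one level of NP oracles, in both directions. One counting machine gives all the upper bounds, and one star-shaped network gives all the lower bounds. The only imported result is the textbook simulation of Turing machines by circuits.

**Keywords:** Relational Bayesian networks; counting complexity; oracle machines.

## 1. Introduction

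Relational Bayesian Networks (RBNs) describe random relational structures by means of probability formulas, in which combination functions aggregate values over a domain (Jaeger, 1997). Maximization is among the simplest of these functions. Mauá and Cozman (2016, Theorems 2, 3 and 5) showed that it already takes inference from #P, through every class $\#\Sigma_k^{\mathrm P}$, to polynomial space and #EXP.

Their lower bounds start from three completeness theorems: for #QBF (Bauland et al., 2010), for $\#\Pi_k$SAT (Durand et al., 2005), and for enhanced plate models (Cozman and Mauá, 2015). The first two problems are encoded clause by clause, with two versions of a gadget that uses equality constraints and relations of arity up to four. Each upper bound has its own algorithm. Cozman and Mauá (2016, Theorems 20 and 21) obtain analogous polynomial-space and exponential results for networks specified in first-order logic.¹

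In this paper, we work directly with the oracle machines that define these classes. A maximum can be checked by an NP oracle, and an NP oracle can be written as a maximum. Combining the answers of an oracle costs no nesting. We therefore need no complete counting problems, prenex or clausal normal forms, clause gadgets, or equality constraints. For bounded arity, hardness holds already with arity at most one and a two-element domain.

The individual devices are known; our contribution is the shorter route through them. Summing over guessed interpretations comes from the original proof, and the translation of logic into maximization is due to Jaeger (1997, Lemma 2.4). A unary relation supplies truth values in Cozman and Mauá (2016) and in Hescott and Khardon (2015), who also place the evaluation of prenex min/max expressions in the polynomial hierarchy. Our Lemma 3 is a non-prenex form of the arguments of Stockmeyer (1976) and Wrathall (1976). It uses the gate variables of Tseitin (1968) and the doubling formula of Stockmeyer and Meyer (1973). Storing an exponentially long computation in one relation follows Babai et al. (1991).

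Sections 2 and 3 fix the definitions. Section 4 contains the proof, and Section 5 concludes.

¹ There is also a journal version of the original paper (Mauá and Cozman, 2017), which we have not been able to consult. Our comparisons refer to the conference version.

## 2. Relational Bayesian Networks

A *probability formula* is one of the following:

- a rational constant in $[0,1]$;
- an atom $r(X_1,\dots,X_{|r|})$, where $|r|$ is the arity of $r$;
- a convex combination $F_1F_2+(1-F_1)F_3$ of probability formulas;
- a *combination expression* $\mathsf{max}\{F_1,\dots,F_l\mid Y;\alpha\}$, which binds the tuple of variables $Y$, and in which $\alpha$ is a Boolean combination of equalities between variables.

We omit $\alpha$ when it is a tautology. A convex combination is stored as the triple $(F_1,F_2,F_3)$, so its special cases $1-F$ and $F\cdot G$ duplicate no subformula. The *nesting level* of a formula is the largest number of combination expressions on a branch of its syntax tree.

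Given a finite domain $\mathcal D$, an *interpretation* $\mu$ assigns 0 or 1 to every ground atom $r(a)$, with $a\in\mathcal D^{|r|}$. A formula $F$ then has a value $F(a)$ for each assignment $a$ to its free variables. The value of a combination expression is the largest $F_i(a,b)$ over all $i$ and all tuples $b$ satisfying $\alpha(a,b)$. It is 0 if there is no such tuple.

An RBN is an acyclic directed graph of relation symbols. Each node $r$ carries a list of $|r|$ variables and a formula $F_r$ in those variables that mentions only parents of $r$.² It defines the distribution

$$
\mathbb P(\mu)=\prod_{\mu(r(a))=1}F_r(a)\prod_{\mu(r(a))=0}\bigl(1-F_r(a)\bigr). \tag{1}
$$

*Inference* takes an RBN, a domain given as a list, and a ground atom. It returns the probability that the atom has value 1.

² As in Jaeger's examples, $F_r$ may ignore its arguments. If every argument must occur, our reductions can replace $1/2$ by $\mathsf{max}\{1/2\mid\emptyset;\bigwedge_i X_i=X_i\}$. They use positive arities only when nesting level 1 is allowed.

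## 3. Computational Complexity Theory

Let $\Sigma_0^{\mathrm P}=\mathrm P$ and $\Sigma_{k+1}^{\mathrm P}=\mathrm{NP}^{\Sigma_k^{\mathrm P}}$. A function belongs to $\#\Sigma_k^{\mathrm P}$ if it counts the accepting computations of a nondeterministic polynomial-time machine with an oracle in $\Sigma_k^{\mathrm P}$. For $k=0$ we may take the oracle to be empty. The class #EXP is defined likewise, with time $2^{\mathrm{poly}(n)}$ and no oracle. Whenever a machine *guesses* an object, it creates exactly one computation per possibility.

The class $\mathrm{FPSPACE}_{\mathrm P}$ consists of the functions to the natural numbers that are computable in polynomial space with polynomially long output. It equals $\#\mathrm P^{\mathrm{PSPACE}}$ (Ladner, 1989). In one direction, guess $u\ge0$ of polynomial length and ask whether $u<f(x)$. In the other, enumerate the computations.

A *weighted reduction* from $f$ to $g$ is an identity $f(x)=c(x)\,g(h(x))$, where $h$ and the positive rational $c$ are computable in polynomial time. A problem is *equivalent* for a class if every function in the class reduces to it and it reduces to some function in the class. For $\mathrm{FPSPACE}_{\mathrm P}$ such a problem is itself solvable in polynomial space with polynomially long output, and is called *complete*. For #EXP we allow exponential time for $c$, but still only polynomial time for $h$.

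We use the tableau construction behind the Cook–Levin theorem in the following form (see Papadimitriou, 1994, Chapters 8 and 20; for oracle gates, Wilson, 1985). A *$B$-gate* outputs 1 exactly when its input string is in the language $B$.

**Fact 1** *Let $M$ be a nondeterministic machine. In each case below there are circuits $C_n(X,U)$ such that, for every $x\in\{0,1\}^n$, the number of $u$ with $C_n(x,u)=1$ is the number of accepting computations of $M$ on $x$.*

*(i) If $M$ runs in polynomial time with oracle $B$, then $C_n$ uses constants, NAND gates and $B$-gates, and can be built in time polynomial in $n$.*

*(ii) If $M$ runs in exponential time without an oracle, then $C_n(x,\cdot)$ uses constants and NAND gates, and its nodes are named by the strings of some polynomial length. Given $x$ and a name, one can find in polynomial time the node's type (input, 0, 1 or NAND), its predecessors, and whether it is the output.*

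Here $u$ lists the choices of $M$, padded with zeros. A query of variable length uses one $B$-gate per possible length, and unused names denote constants.

## 4. Inferential Complexity of Relational Bayesian Networks

We first pass from formulas to machines, and then from machines to formulas. The classification follows by counting on both sides.

### 4.1 Evaluating maximization with oracles

Let $d_F$ be the product of the denominators of all occurrences of constants in $F$. By induction, $d_FF(a)$ is an integer: each term of a convex combination multiplies values from distinct parts, and a maximum is either 0 or a value of one of its parts. So, with $d=\prod_r d_{F_r}$, every subformula of the network takes values in $\{0,1/d,\dots,1\}$. The integer $d$ is computable in polynomial time.

Let $A$ be the language of true statements "$G(a)\ge j/d$". Such a statement lists a network, a domain, an interpretation $\mu$, a combination expression $G$ in the network, an assignment $a$, and an integer $j\ge0$. Let $A_k$ be the part of $A$ in which $G$ has nesting level at most $k$. Thus $A_0=\emptyset$.

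The following polynomial-time procedure evaluates a formula $F$ of level at most $k$ with oracle $A_k$.

> **Eval**$(F,a)$. For each outermost combination expression $G$ in $F$, guess $j\in\{0,\dots,d\}$. Reject unless the oracle confirms $G(a)\ge j/d$ and denies $G(a)\ge(j+1)/d$. Compute $F(a)$ from the guessed values by arithmetic.

Exactly one computation survives, and it returns the correct value.

**Lemma 1** *$A_k\in\Sigma_k^{\mathrm P}$ for every $k\ge0$, and $A\in\mathrm{PSPACE}$.*

**Proof** Let $G=\mathsf{max}\{F_1,\dots,F_l\mid Y;\alpha\}$. To verify $G(a)\ge j/d$, accept at once if $j=0$. Otherwise guess $i$ and $b$, check $\alpha(a,b)$, and accept if Eval$(F_i,(a,b))$ returns at least $j/d$. This shows $A_k\in\mathrm{NP}^{A_{k-1}}$, and the first claim follows by induction.

This verifier asks only about proper subexpressions of $G$, with the same network, domain and interpretation. Try all its guesses in turn and answer its queries recursively. This decides $A$ with a stack of linear depth and frames of polynomial size. ∎

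### 4.2 Expressing oracles with maximization

A *Boolean formula* is built from $0$, $1$, variables ranging over $\{0,1\}$, and atoms $s(Y_1,\dots,Y_l)$. The operations are $\neg$, $\wedge$ and $\exists Y$, where $Y$ is a tuple of variables. Other connectives and $\forall$ are abbreviations. The *depth* is the largest number of quantifiers $\exists Y$ on a branch of the syntax tree. For a sentence $\varphi$ over given relation symbols, $\#\varphi$ is the number of interpretations of those symbols over $\{0,1\}$ that satisfy $\varphi$.

The next lemma gives the only network needed for hardness.

**Lemma 2** *Let $\varphi$ be a Boolean sentence of depth $k$ whose relation symbols have $N$ ground atoms. One can build in polynomial time an RBN of nesting level $k$, adding at most a unary relation $t$ and a nullary relation $w$, such that on a two-element domain*

$$\#\varphi=2^{N+1}\,\mathbb P(w=1).$$

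**Proof** Make every relation other than $w$ a parent of $w$, with formula $1/2$. Translate $\varphi$ by keeping constants and atoms, and setting

$$
Y_i^*=t(Y_i),\qquad(\neg\psi)^*=1-\psi^*,\qquad(\psi\wedge\chi)^*=\psi^*\cdot\chi^*,\qquad(\exists Y\,\psi)^*=\mathsf{max}\{\psi^*\mid Y\}.
$$

Let $F_w=H\cdot\varphi^*$, where $H=\mathsf{max}\{t(Z)\mid Z\}\cdot\mathsf{max}\{1-t(Z)\mid Z\}$. The factor $H$ is the indicator that $t:\mathcal D\to\{0,1\}$ is a bijection, an event of probability $1/2$.

Fix such a $t$ and use it to identify $\mathcal D$ with $\{0,1\}$. The other $N$ root atoms are independent fair bits, and by induction $\varphi^*$ is the truth value of $\varphi$. Hence $\mathbb P(w=1)=\frac12\cdot\#\varphi/2^N$. If $k=0$ there are no variables, so we omit $t$ and take $H=1/2$. ∎

A reader who grants the completeness of #QBF and $\#\Pi_k$SAT now has both bounded-arity lower bounds, by treating the counted variables as nullary relations. The next lemma makes those two theorems unnecessary.

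Call a language *$k$-definable* if, in time polynomial in $n$, one can build a Boolean formula $\theta_n(X_1,\dots,X_n)$ of depth at most $k$, without relation symbols, that holds exactly for its words of length $n$. We allow $k=\infty$.

**Lemma 3** *(i) Let $M$ be a nondeterministic polynomial-time machine with a $k$-definable oracle. In time polynomial in $n$ one can build a Boolean formula $\varphi_n(X,W)$ of depth at most $k$, without relation symbols, such that for each $x\in\{0,1\}^n$ the assignments to $W$ satisfying $\varphi_n(x,W)$ are as many as the accepting computations of $M$ on $x$.*

*(ii) Languages in $\Sigma_k^{\mathrm P}$ are $k$-definable for $k\ge1$, and languages in PSPACE are $\infty$-definable.*

**Proof** (i) Let the formulas $\theta_l$ define the oracle, and take $C_n$ from Fact 1(i). Let $W$ have one variable for each node other than the inputs $X$. The formula $\varphi_n$ says that the output is 1, that constants have their values, and that each gate $g$ satisfies its equation

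$$g\leftrightarrow\neg(h_1\wedge h_2)\qquad\text{or}\qquad g\leftrightarrow\theta_l(h_1,\dots,h_l),$$

where the $h_i$ are its predecessors. Each accepted $u$ extends to exactly one satisfying assignment, and no other $u$ extends to any. Connectives add no depth.

(ii) The empty language is 0-definable. In (i), the formula $\exists W\varphi_n$ defines the language of $M$ with depth at most $k+1$. The first claim follows by induction. In particular, polynomial-time predicates are 1-definable.

Now take a deterministic polynomial-space decider, with configurations of $p=\mathrm{poly}(n)$ bits. Let halting configurations be their own successors. Let $R_0(U,V)$ say that $V$ is the successor of $U$. Let $E(X,U,V)$ say that $U$ is the initial configuration on $X$ and $V$ is accepting. Both are polynomial-time predicates. With equality read bitwise, put

$$
R_{i+1}(U,V)=\exists Z\,\forall U',V'\,\bigl[(U'V'=UZ\ \vee\ U'V'=ZV)\to R_i(U',V')\bigr].
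$$

Then $R_i$ says that $U$ leads to $V$ in $2^i$ steps, so $\exists U,V\,(E\wedge R_p)$ defines the language. It can be built in polynomial time because $R_i$ occurs only once in $R_{i+1}$. ∎

### 4.3 RBNs with bounded arity

We can now prove Theorems 3 and 5 of Mauá and Cozman (2016) together.

**Theorem 1** *Let max be the only combination function, and let arities be bounded by any fixed positive integer. Then inference is $\mathrm{FPSPACE}_{\mathrm P}$-complete. If nesting levels are also at most a fixed $k\ge0$, then inference is $\#\Sigma_k^{\mathrm P}$-equivalent.*

**Proof** Membership: The number $m$ of ground atoms is polynomial. Guess an interpretation $\mu$ in which the query atom has value 1. For each of the $m$ factors in (1), compute its value $j/d$ using Eval, guess $u\in\{1,\dots,d\}$, and reject if $u>j$. Accept if no test rejects.

Each such $\mu$ contributes exactly $d^m\,\mathbb P(\mu)$ accepting computations. So the desired probability is their total number divided by $d^m$. The machine runs in polynomial time with oracle $A$, or $A_k$ when nesting is bounded, and Lemma 1 applies.

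Hardness: Let $f$ count the accepting computations of a polynomial-time machine whose oracle is in PSPACE or in $\Sigma_k^{\mathrm P}$ (empty if $k=0$). Lemma 3 gives a formula $\varphi_n(x,W)$ with $f(x)$ satisfying assignments, of depth at most $k$ in the second case. Regard the variables in $W$ as nullary relations. Lemma 2 gives a network with arities at most one and $f(x)=2^{|W|+1}\,\mathbb P(w=1)$. ∎

The parity of $k$ plays no role here. It does matter for a reduction from $\forall\exists\cdots$ formulas with a 3-CNF matrix, as in the original proof. For odd $k$ the last block is universal and can be eliminated in polynomial time, so that route also needs a version for DNF.

### 4.4 RBNs with unbounded arity

The same machine and the same network give Theorem 2 of Mauá and Cozman (2016).

**Theorem 2** *With max as the only combination function and no bound on arity, inference is #EXP-equivalent.*

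**Proof** Membership: Use the counting machine above. For inputs of size $n$ we now have $m\le2^{\mathrm{poly}(n)}$. Answer its queries by the recursion in Lemma 1, which has depth at most $n$ and tries $2^{\mathrm{poly}(n)}$ guesses per call. Both the machine and the computation of $d^m$ take exponential time.

Hardness: Let $f\in\#\mathrm{EXP}$, and take the circuit of Fact 1(ii), with names of length $\ell$. Let $\theta(x,I,J,K,v,v_1,v_2)$ say all of the following:

- if node $I$ is the output, then $v=1$;
- if $I$ is a constant, then $v$ is that constant;
- if $I$ is a NAND gate with predecessors $J$ and $K$, then $v=\neg(v_1\wedge v_2)$.

This is a polynomial-time predicate, so Lemma 3 provides a formula for it. With a relation $s$ of arity $\ell$, put

$$\varphi=\forall I,J,K\ \theta\bigl(x,I,J,K,s(I),s(J),s(K)\bigr).$$

An interpretation of $s$ satisfies $\varphi$ exactly when it lists the values of all nodes on an accepted input. Thus $\#\varphi=f(x)$, and Lemma 2 gives $f(x)=2^{2^\ell+1}\,\mathbb P(w=1)$. ∎

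The arity bound in Theorem 1 cannot simply be dropped even for $k=0$. Take relations $r_0,\dots,r_n$ of arity $2n$, with $F_{r_0}=1/2$ and $F_{r_i}(X)=r_{i-1}(X)\cdot r_{i-1}(\sigma_iX)$, where $\sigma_i$ swaps positions $2i-1$ and $2i$. The atom $r_n(0,1,\dots,0,1)$ is a conjunction of $2^n$ independent fair bits. Its probability, $2^{-2^n}$, is too small to be an integer times a polynomial-time computable rational. So the separate statement of Mauá and Cozman (2016, Theorem 1) on networks without combination functions needs a further restriction when arity is unbounded, such as the typed arguments of plate models.

## 5. Conclusion

We have derived the complexity of inference with maximization from two matching inductions. In one, a nondeterministic machine guesses the argument of a maximum and leaves the inner maxima to its oracle. In the other, a maximum ranges over the computations of a machine and leaves the oracle gates to inner maxima. Counting at the outermost level gives the classification.

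The upper bounds rely on the fact that a maximum returns one of its arguments or zero, which keeps all values on a grid of polynomial bit length. Functions such as noisy-or lack this property, and the argument does not cover them.
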